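# Is the square the best way to dualize a Boolean constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a 0–1 linear program with equality constraints, keeping the equalities and dualizing $x_i^2=x_i$ gives a semidefinite bound. We replace this equation by other univariate constraints valid on $\{0,1\}$. They are assumed continuous, with power growth of some order $p>1$, and one of them must be coercive of that order. We give a necessary and sufficient condition for the new bound to be at most the semidefinite bound on every instance. When the condition fails, we show under the Exponential Time Hypothesis that no lower bound computable in polynomial time is always as good as the new one. For example, $|2x_i-1|^p=1$ never beats the square, while $|x_i|^p=x_i$ falls in the second case for every $p>1$ other than 2.

**Key-words:** 0–1 programming, Lagrangian duality, SDP relaxation, Gaussian mixtures, computational complexity

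## 1 Introduction

Lemaréchal and Oustry [11, §5] compare three Lagrangian duals of the problem

$$\min b^\top x,\qquad Ax=a,\quad x\in\{0,1\}^n. \tag{1}$$

The best of the three, their *dualization B*, keeps $Ax=a$ and dualizes $x_i^2=x_i$. However, $\{0,1\}$ is also the solution set of $t^4=t$, of $(2t-1)^4=1$, and of many other equations. Each one yields its own bound. Is the square merely convenient, or is it the best choice?

For the coercive descriptions of power growth defined in §2.2, our answer has two parts.

(i) A description is dominated by the square on every instance if and only if a certain family of Gaussian mixtures satisfies it on average (Theorem 3.3).

(ii) For every other description, the Exponential Time Hypothesis (ETH) implies that no polynomial-time algorithm always returns a number between the dual bound and the optimal value (Theorem 5.1 and Corollary 5.2).

Thus, within this class and under ETH, a dual bound that can be matched by *any* polynomial-time method is already matched by dualization B, instance by instance. Statement (ii) says more than that a nonconvex Lagrangian is hard to minimize: it also excludes every tractable relaxation stronger than the dual. The two quartic equations above, both given by convex functions, lie on opposite sides of the dichotomy.

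Optimality properties of the semidefinite bound are known among *quadratic* reformulations; see [16], [11], [5], [3]. Lagrangians with redundant multivariate products are studied in [10]. We know of no earlier comparison with general univariate descriptions.

An alternative between Gaussian solutions and hardness is familiar from [17] and [6], which concern worst-case approximation ratios. Our reduction starts from a theorem of Harrow and Montanaro [7], as does the hardness proof for the $2\to4$ norm in [2]. Here a gap between two norms does not suffice. We need an affine space that contains an exact 0–1 point in one case, and only nearly Gaussian points in the other.

Section 2 sets the framework, and §3 proves (i) and treats examples. Section 4 gathers the tools with which (ii) is proved in §5.

## 2 Recalls on the dualization of Boolean constraints

### 2.1 Dualization B

The bound of [11, §5.3] is

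$$\beta_{\rm B}:=\sup_{v\in\mathbb R^n}\ \inf_{Ax=a}\ \Big[b^\top x+\sum_i v_i(x_i^2-x_i)\Big].$$

It equals the value, possibly $+\infty$, of

$$\min b^\top x,\qquad Ax=a,\quad Y\succcurlyeq0,\quad AY=0,\quad Y_{ii}=x_i(1-x_i),\ i=1,\dots,n. \tag{2}$$

This is problem (41) of [11], written with $Y=X-xx^\top$. The two values agree by SDP duality, since any $v>0$ gives a strictly feasible dual point.

### 2.2 Other descriptions

**Definition 2.1** A *description*, of order $p>1$, is a convex cone $\Phi$ of continuous functions $\mathbb R\to\mathbb R$ such that:

- (D1) $f(0)\le0$ and $f(1)\le0$ for all $f\in\Phi$;
- (D2) for all $f\in\Phi$, the ratio $f(t)/|t|^p$ has finite limits $f_\pm$ as $t\to\pm\infty$;
- (D3) both limits are positive for some $f_0\in\Phi$.

A single equation $\varphi(t)=0$ corresponds to $\Phi=\mathbb R\varphi$. Cones allow several equations and inequalities at once. The dual bound is

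$$\beta_\Phi:=\sup_{f_1,\dots,f_n\in\Phi}\ \inf_{Ax=a}\ \Big[b^\top x+\sum_i f_i(x_i)\Big], \tag{3}$$

and (D1) gives $\beta_\Phi\le\mathrm{val}(1)$. When $b=0$, one choice of the $f_i$ with a positive infimum gives $\beta_\Phi=+\infty$, by scaling.

Keeping $Ax=a$ in (3) is essential. If it is dualized too, no $\Phi$ improves on the LP bound: average the Lagrangian over a random 0–1 vector whose mean is an LP solution.

**Lemma 2.2** *For $f\in\Phi$ and $\kappa>0$, there is $C$ such that*

$$|f(t+e)-f(t)|\le\kappa(1+|t|^p)+C|e|^p\qquad\text{for all }t,e\in\mathbb R.$$

*Proof.* For $\varepsilon$ small enough, the first term suffices whenever $|e|\le\varepsilon(1+|t|)$. This follows from (D2) for large $|t|$, and from uniform continuity for the other $t$. In the remaining case, $1+|t|$ and $1+|t+e|$ are $O(|e|)$, so both values of $f$ are $O(|e|^p)$. □

Throughout, $\gamma$ is a standard Gaussian variable. The Wasserstein distance $W_p(X,X')$ is the infimum of $\|X-X'\|_p$ over all couplings of two random variables. All $L^p$ norms refer to probability measures, uniform by default on a finite set.

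## 3 Gaussian descriptions

### 3.1 Comparison with dualization B

For $\mu\in[0,1]$, $\sigma\ge0$ and $f\in\Phi$, set

$$Z_{\mu,\sigma}:=\mu+\sigma\sqrt{\mu(1-\mu)}\,\gamma,\qquad h_f(\mu,\sigma):=\frac{\mathbb E f(Z_{\mu,\sigma})}{1+\sigma^p}.$$

By dominated convergence, $h_f$ extends continuously to the compact set $[0,1]\times[0,\infty]$, with

$$h_f(\mu,\infty)=\tfrac12(f_++f_-)\,(\mu(1-\mu))^{p/2}\,\mathbb E|\gamma|^p.$$

**Definition 3.1** The description $\Phi$ is *Gaussian* if some probability measure $\nu$ on $[0,\infty]$ satisfies

$$\int h_f(\mu,\sigma)\,d\nu(\sigma)\le0\qquad\text{for all }f\in\Phi,\ \mu\in[0,1]. \tag{4}$$

Because $h_{f_0}(\frac12,\infty)>0$, such a $\nu$ is not concentrated at $\infty$. When $\Phi$ is a vector space, (4) is an equality.

If no such measure exists, there is a finite certificate, and this certificate is stable under perturbation.

**Lemma 3.2** *Suppose $\Phi$ is not Gaussian. There are $f_0,\dots,f_r\in\Phi$, rationals $\mu_1,\dots,\mu_r\in\,]0,1[$ and $\theta>0$ with the following property. If $\sigma\ge0$ and random variables $X_0,\dots,X_r\in L^p$ satisfy*

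$$W_p(X_i,Z_{\mu_i,\sigma})\le\theta\,(1+\sigma+\|X_0\|_p),\qquad i=1,\dots,r, \tag{5}$$

*then $\sum_{i=0}^r\mathbb Ef_i(X_i)\ge\frac14$.*

*Proof.* The finite sums of functions $h_f(\mu,\cdot)$ form a convex cone in $C[0,\infty]$. If it missed the open cone of strictly positive functions, the Hahn–Banach and Riesz theorems would give a measure satisfying (4). Hence some sum $\sum_{i=1}^r h_{f_i}(\mu_i,\cdot)$ is strictly positive. By continuity we may take the $\mu_i$ rational and in $]0,1[$. After scaling,

$$\sum_{i=1}^r\mathbb Ef_i(Z_{\mu_i,\sigma})\ge1+\sigma^p\qquad\text{for all }\sigma\ge0.$$

Call $\Delta$ the right-hand side of (5). Since $\mathbb E|Z_{\mu,\sigma}|^p=O(1+\sigma^p)$, Lemma 2.2 with a small $\kappa$ gives

$$\sum_{i=1}^r\mathbb Ef_i(X_i)\ge\tfrac12(1+\sigma^p)-C_0\Delta^p,$$

where $C_0$ depends only on $f_1,\dots,f_r$.

Scale the function of (D3) so that $f_0(t)\ge c|t|^p-\frac18$ for some $c>0$. We have $\Delta^p\le(3\theta)^p(1+\sigma^p+\|X_0\|_p^p)$, so it suffices to take $C_0(3\theta)^p\le\min\{c,\frac18\}$. □

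**Theorem 3.3** *If the description $\Phi$ is Gaussian, then $\beta_\Phi\le\beta_{\rm B}$ on every instance of (1). Otherwise there is an instance with $\beta_{\rm B}=0$ and $\beta_\Phi=+\infty$.*

*Proof.* [Gaussian case] Let $(x,Y)$ be feasible in (2); if there is no such pair, there is nothing to prove. Let $z$ be a centered Gaussian vector with covariance $Y$. Then $A(x+\sigma z)=a$ almost surely, and $x_i+\sigma z_i$ has the law of $Z_{x_i,\sigma}$.

Take $f_1,\dots,f_n\in\Phi$ for which the infimum $\alpha$ in (3) is finite. Averaging the Lagrangian over $x+\sigma z$ gives

$$\frac{\alpha-b^\top x}{1+\sigma^p}\le\sum_ih_{f_i}(x_i,\sigma),$$

and this extends to $\sigma=\infty$. Integrate with respect to $\nu$. Since $\nu$ is not concentrated at $\infty$, we obtain $\alpha\le b^\top x$.

[Other case] Take the data of Lemma 3.2. If $\omega$ is uniform on the unit sphere of $\mathbb R^d$, then $\sqrt d\,\omega_1$ tends to $\gamma$ in $W_p$ as $d\to\infty$. Fix a large $d$, and approximate the uniform measure in $W_p$ by a finite list $\Omega$ of unit vectors. For $\omega$ uniform in $\Omega$, we then have

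$$W_p(\sqrt d\,\omega^\top u,\gamma)\le\theta\qquad\text{for every unit vector }u.$$

Take $b=0$, and let $Ax=a$ define the affine space of all vectors

$$x_{i,\omega}=\mu_i+\sqrt{\mu_i(1-\mu_i)}\;\omega^\top y\qquad(1\le i\le r,\ \omega\in\Omega),$$

where $y$ describes $\mathbb R^d$. When $y$ is standard Gaussian, the mean and covariance of $x$ are feasible in (2). Hence $\beta_{\rm B}=0$.

For each fixed $y$, condition (5) holds with $X_i=x_{i,\omega}$, $X_0=0$ and $\sigma=\|y\|/\sqrt d$. As $f_0(0)\le0$, we get $\sum_{i,\omega}f_i(x_{i,\omega})\ge|\Omega|/4$ on the whole affine space. Hence $\beta_\Phi=+\infty$. □

### 3.2 First example: powers

Two natural families of equations pass through the square at $p=2$.

**Proposition 3.4** *Let $p>1$, $p\ne2$.*

*(i) The equation $|2t-1|^p=1$ is Gaussian. Its bound never exceeds $\beta_{\rm B}$, and is smaller on some instance.*

*(ii) The equation $|t|^p=t$ is not Gaussian.*

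*Proof.* (i) We use the classical Gaussian embedding of Euclidean space in $L^p$. With $\xi=2\mu-1$, we have $2Z_{\mu,\sigma}-1=\xi+\sigma\sqrt{1-\xi^2}\,\gamma$. Let $\gamma'$ be an independent copy of $\gamma$, and let $\nu$ be the law of $1/|\gamma'|$ after reweighting by $1+|\gamma'|^p$. The integral in (4) is then proportional to

$$\mathbb E\Big|\xi|\gamma'|+\sqrt{1-\xi^2}\,\gamma\Big|^p-\mathbb E|\gamma'|^p.$$

This vanishes by the symmetry of $\gamma$ and rotation invariance.

For strictness, put $u_i=2x_i-1$ and $c=2^{1/p}$. Take $b=0$ and the constraints $cu_3=u_1+u_2$, $cu_4=u_1-u_2$. They imply

$$c^2(u_3^2-1)+c^2(u_4^2-1)-2(u_1^2-1)-2(u_2^2-1)=4-2c^2\ne0,$$

so $\beta_{\rm B}=+\infty$. On the other hand, each $|u_i|^p$ has average 1 over the two solutions $(c,0,1,1)$ and $(0,c,1,-1)$. Hence $\beta_\Phi=0$.

(ii) Suppose $\nu$ satisfies (4), and put $n_j=\int\sigma^j(1+\sigma^p)^{-1}d\nu$. Then $n_0>0$ and

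$$\int\frac{\mathbb E|Z_{\mu,\sigma}|^p}{1+\sigma^p}\,d\nu=n_0\,\mu.$$

As $\mu\to0$, the left-hand side is $\mu^{p/2}(n_p\mathbb E|\gamma|^p+o(1))$. For $p>2$ this is a contradiction. For $p<2$ it forces $n_p=0$, so $\nu$ is concentrated at 0. Then $\mu^p=\mu$ for all $\mu$, which is false. □

### 3.3 Second example: quartics

With $u=2t-1$, every quartic vanishing at 0 and 1 is proportional to $\varphi=(u^2-1)(u^2+\kappa u+\lambda)$.

**Proposition 3.5** *The equation $\varphi=0$ is Gaussian if and only if either $\lambda=1$, or $\kappa=0$ and $(\lambda+5)^2\ge24$.*

*Proof.* With the above notation and $p=4$, put $m_2=n_2/n_0$ and $m_4=3n_4/n_0$. The attainable pairs are those with $m_2\ge0$ and $m_4\ge3m_2^2$. Necessity is the Cauchy–Schwarz inequality. For sufficiency, use one finite atom and one atom at $\infty$.

Expanding $\varphi$, we find that the integral in (4) is $n_0(1-\xi^2)$ times

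$$\big[m_4-1+(\lambda-1)(m_2-1)\big]+\kappa(3m_2-1)\,\xi+(6m_2-1-m_4)\,\xi^2.$$

It vanishes identically if and only if

$$m_4=6m_2-1,\qquad(\lambda+5)(1-m_2)=4,\qquad\kappa(3m_2-1)=0.$$

Attainability then reads $3(1-m_2)^2\le2$, that is, $(\lambda+5)^2\ge24$. Finally, $m_2=\frac13$ means $\lambda=1$. □

Here is a small instance on which $\varphi(t)=t^4-t$ beats the square:

$$x_3+x_4=1,\qquad5x_1=4x_3-1,\qquad5x_2=4x_4-1.$$

Its real solutions are $x_{1,2}=(1\pm2y)/5$, $x_{3,4}=(1\pm y)/2$. Giving $y$ mean 0 and variance 1 produces a feasible point of (2). Yet

$$32\,[\varphi(x_3)+\varphi(x_4)]-\tfrac{625}{8}\,[\varphi(x_1)+\varphi(x_2)]=3+18y^2,$$

so the quartic dual detects that there is no 0–1 solution.

## 4 Tools for a reduction

### 4.1 Recalls on Gaussian polynomials

For a symmetric tensor $S$ of order $k$ on $\mathbb R^N$, denote by $I_k(S)$ the associated Hermite polynomial on $\mathbb R^N$. It is linear in $S$, and has rational coefficients when $S$ is rational. For a unit vector $u$, we have $I_k(u^{\otimes k})(g)=\mathrm{He}_k(u^\top g)$, where $\mathrm{He}_k$ is the monic Hermite polynomial.

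Under the standard Gaussian measure, different orders are orthogonal and $\|I_k(S)\|_2^2=k!\,\|S\|^2$. By hypercontractivity, a polynomial $U$ of degree $d$ satisfies $\|U\|_q\le C_{d,q}\|U\|_2$, whatever $N$ is. See [13] for these facts.

For $0<j<k$, let $S_{[j]}$ be $S$ arranged as an $N^j\times N^{k-j}$ matrix. Call $S$ *$\varepsilon$-flat* if every $S_{[j]}$ has operator norm at most $\varepsilon\|S\|$. A closely related notion is used in [4].

We need the central limit theorem of [14] and [15]. For fixed $d$, a sequence of variables $\sum_{k=2}^dI_k(S_k)$ of variance 1 tends to $\gamma$ in law, provided that all the contractions $S_{[j]}S_{[j]}^\top$ of its kernels tend to 0 in Frobenius norm. For an $\varepsilon$-flat $S$, these norms are at most $\varepsilon\|S\|^2$.

A *$\tau$-design* is a finite list $\Omega$ of points of $\mathbb R^N$ on which every polynomial of degree at most $\tau$ has its Gaussian mean. For fixed $\tau$, a rational design can be built in time polynomial in $N$, as follows.

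The rational vector $(\mathbb E\gamma^j)_{1\le j\le\tau}$ is interior to the convex hull of the moment curve. It is therefore a rational convex combination of rational points of that curve. Give each coordinate the resulting law, and make the coordinates $\tau$-wise independent. The usual finite-field construction [1] does this, applied to each prime factor of a common denominator of the weights.

**Lemma 4.1** *Given $p$, $d$ and $\theta>0$, there are $\varepsilon_0>0$ and $\tau_0$ with the following property. If $U=\sum_{k=2}^dI_k(S_k)$ has variance $s^2$ and $\varepsilon_0$-flat kernels, and if $\Omega$ is a $\tau_0$-design, then $W_p(U|_\Omega,\,s\gamma)\le\theta s$.*

*Proof.* Otherwise take counterexamples with $s=1$, $\varepsilon_0\to0$ and $\tau_0\to\infty$. Under the Gaussian measure, $U$ tends to $\gamma$ in law, and all its moments converge by hypercontractivity. So each moment of $U|_\Omega$ tends to that of $\gamma$. By the method of moments, $U|_\Omega$ tends to $\gamma$ in law, and hence in $W_p$, since its higher moments stay bounded. This is a contradiction. □

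### 4.2 A hard problem on tensors

Consider 3-SAT formulas with $\ell$ clauses. We use ETH in the form that they cannot be decided in time $2^{o(\ell)}$ [9]. Call an algorithm *fast* if it runs in time $\exp(\sqrt\ell\,(\log\ell)^{O(1)})$.

**Theorem 4.2** ([7]; see also [8, Table 1]) *For each fixed $\eta>0$, a fast algorithm converts a formula into a Hermitian matrix $0\preccurlyeq H\preccurlyeq I$ on a space $\mathbb C^{N}\otimes\mathbb C^{N}$, such that*

$$\mathrm{sep}(H):=\max_{\|\xi\|=\|\zeta\|=1}\langle\xi\otimes\zeta,H(\xi\otimes\zeta)\rangle$$

*is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.*

The value obtained in [7] for satisfiable formulas is 1. We allow $1-\eta$ so that $H$ may be rounded to rational entries.

**Lemma 4.3** *Fix $d\ge2$ and $\varepsilon>0$. A fast algorithm converts a formula into an integer $D$ and rational bases of spaces $\mathcal T_k$ of symmetric $k$-tensors on $\mathbb R^D$, $k=2,\dots,d$, such that:*

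*(i) if the formula is satisfiable, some unit vector $\psi$ has $\mathrm{dist}(\psi^{\otimes k},\mathcal T_k)\le\varepsilon$ for all $k$;*

*(ii) otherwise, every element of every $\mathcal T_k$ is $\varepsilon$-flat.*

*Proof.* Take $H$ from Theorem 4.2. Let $\mathcal H$ be the real Euclidean space of Hermitian $N\times N$ matrices. Then $\mathcal H\otimes\mathcal H$ is the space of Hermitian matrices of order $N^2$. On it, the map $M:X\mapsto HXH$ is symmetric and satisfies $0\preccurlyeq M\preccurlyeq I$.

If $X=\rho\otimes\rho'$ with unit $\rho,\rho'\in\mathcal H$, then

$$\langle X,MX\rangle=\operatorname{tr}(XHXH)\le\operatorname{tr}\big(H(\rho^2\otimes\rho'^2)\big)\le\mathrm{sep}(H). \tag{6}$$

For $\rho=\xi\xi^*$ and $\rho'=\zeta\zeta^*$, with $\xi,\zeta$ optimal, the left-hand side equals $\mathrm{sep}(H)^2$.

Put $\mathbb R^D=\mathcal H\otimes\mathcal H$. On $(\mathbb R^D)^{\otimes k}=\mathcal H^{\otimes2k}$, let $M_k$ act as $M$ on the first and last factors, and as the identity on the others. Consider the quadratic form $\langle T,(I-M_k)T\rangle$ on the symmetric $k$-tensors over $\mathbb R^D$. Let $\mathcal T_k$ be spanned by its eigenvectors with eigenvalue at most $\lambda$, where $\lambda\in[\sqrt\eta,2\sqrt\eta]$.

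In case (i), take $\psi=\xi\xi^*\otimes\zeta\zeta^*$. The form is at most $2\eta$ at $\psi^{\otimes k}$, whose squared distance to $\mathcal T_k$ is therefore at most $2\sqrt\eta$.

In case (ii), let $u$ and $w$ be unit tensors of orders $j$ and $k-j$. Expand them along orthonormal bases of the factors on which $M_k$ acts trivially. Then (6) gives $\langle u\otimes w,M_k(u\otimes w)\rangle\le\eta$, hence $\|M_k(u\otimes w)\|\le\sqrt\eta$. A unit $T\in\mathcal T_k$ has $\|T-M_kT\|^2\le2\sqrt\eta$. Therefore

$$|\langle T,u\otimes w\rangle|\le\sqrt\eta+\sqrt2\,\eta^{1/4}.$$

Choose $\eta$ so that this is at most $\varepsilon/2$.

Finally, choose $\lambda$ at distance at least $\sqrt\eta\,D^{-k}/8$ from the spectrum. An orthonormal basis of $\mathcal T_k$ can then be approximated by rational symmetric tensors, to any inverse-polynomial accuracy, in polynomial time. Replacing $\mathcal T_k$ by their span costs at most another $\varepsilon/2$ in (i) and (ii). □

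### 4.3 Boolean slack variables

Polynomials will give us points that are only close to 0–1 vectors on average. The errors must be absorbed by Boolean slacks, whose effect has to remain bounded when they take real values. The next result does this. It is in the spirit of Kashin representations [12].

**Lemma 4.4** *Fix $p>1$ and $q>\max\{p,2\}$. There is a constant $C_1$ with the following property. Given positive integers $N$ and $Q$, one can construct, in time polynomial in $N$ and $\log Q$, a finite probability space $J$ and a rational affine map $\Gamma:\mathbb R^J\to\mathbb R^N$ such that:*

*(i) $\|\Gamma(y)\|_p\le C_1(1+\|y\|_p)$ for all $y\in\mathbb R^J$;*

*(ii) every $e\in Q^{-1}\mathbb Z^N$ with $\|e\|_q\le1$ equals $\Gamma(y)$ for some $y\in\{0,1\}^J$.*

*Proof.* Padding with zeros, we may assume that $N$ is a power of 2. Let $p',q'$ be the conjugate exponents and $\rho=\min\{p',2\}$, so that $q'<\rho$. The constants $c,C$ below depend only on $p$ and $q$.

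For $m=1,2,4,\dots,N$, take pairwise independent uniform indices $\omega_1,\dots,\omega_m\in\{1,\dots,N\}$. Independently of them, take $k$-wise independent uniform signs $\epsilon_1,\dots,\epsilon_m$, where $k\ge\max\{4,p'\}$ is a fixed even integer. A sample space of polynomial size suffices. For $z\in\mathbb R^N$, set

$$\Lambda_mz=c_m\sum_{l=1}^m\epsilon_l\,z_{\omega_l},$$

where $c_m$ is a rational within a factor 2 of $m^{-1/\rho}$.

Khintchine's inequalities for the exponents 1 and $p'$ follow from the moments of orders 2, 4 and $k$, so they hold for these signs. Combined with $(\sum_la_l^2)^{p'/2}\le m^{p'/\rho-1}\sum_l|a_l|^{p'}$, they give

$$\|\Lambda_mz\|_{p'}\le C\|z\|_{p'}.$$

Let $t_m$ be the $(N/m)$-th largest of the $|z_j|$. The number of $\omega_l$ falling among the $N/m$ largest entries has mean 1 and second moment at most 2. It is thus positive with probability at least $\frac12$, and

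$$\|\Lambda_mz\|_1\ge c\,m^{-1/\rho}\,t_m.$$

Splitting the sorted entries of $z$ into dyadic blocks also gives $\|z\|_{q'}\le\sum_mm^{-1/q'}t_m$.

Now choose $m$ at random, with rational probabilities at least $c\,m^{1/\rho-1/q'}$. This is possible because the exponent is negative. After scaling, we obtain a rational linear map $\Lambda$ with

$$\|\Lambda z\|_{p'}\le C\|z\|_{p'},\qquad\|\Lambda z\|_1\ge\|z\|_{q'}.$$

Let $K$ be its adjoint. The first inequality gives $\|Ks\|_p\le C\|s\|_p$. The second compares two support functions: it says that every $e$ with $\|e\|_q\le1$ equals $Ks$ for some $s$ with $\|s\|_\infty\le1$.

It remains to pass to bits. Let $Q_1$ be an integer exceeding all absolute row sums of $K$, and round $s$ toward zero to a multiple $\tilde s$ of $1/Q_1$. Then $e=K\tilde s+s'$ with $\|s'\|_\infty\le1$. For $e$ as in (ii), all entries of $\tilde s$ and $s'$ lie in $[-1,1]\cap Q_2^{-1}\mathbb Z$, where $Q_2$ is $QQ_1$ times a common denominator of $K$. Each entry can therefore be written

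$$-1+\sum_{l\ge0:\ 2^l\le2Q_2}2^ly_l/Q_2,\qquad y_l\in\{0,1\}.$$

Substituting these expressions in $K\tilde s+s'$ defines $\Gamma$ and proves (ii).

Divide half the probability of each entry among its bits, in proportion to $2^l$. This defines $J$. The coefficients $2^l/Q_2$ sum to at most 4, so Jensen's inequality gives (i). □

## 5 Application to non-Gaussian descriptions

### 5.1 The reduction

**Theorem 5.1** *Let $\Phi$ be a description that is not Gaussian. A fast algorithm converts a 3-SAT formula into a rational linear system, solvable over $\mathbb R$, such that:*

*(i) if the formula is satisfiable, the system has a 0–1 solution;*

*(ii) otherwise, $\beta_\Phi=+\infty$ for $b=0$.*

*Proof.* [Constants] Take $f_0,\dots,f_r$, the $\mu_i$ and $\theta$ from Lemma 3.2. Let $R$ be a common denominator of the $\mu_i$. Fix an even integer $q>\max\{p,2\}$, and take $C_1$ from Lemma 4.4. Choose $0<\delta\le\theta/(rC_1)$ with $1/\delta$ an integer.

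For $g\in\mathbb R^R$, let $\chi_j(g)$ be 1 if $|g_j|$ is the largest of $|g_1|,\dots,|g_R|$, and 0 otherwise. Almost everywhere, these functions sum to 1 and their partial sums are 0–1 valued.

Approximate $\chi_1$ in Gaussian $L^{2q}$ by a rational polynomial. Average it over $g\mapsto-g$ and over the permutations fixing the first coordinate. Permuting coordinates then gives approximations of all the $\chi_j$. Add the same correction to each, so that they sum to 1.

We obtain even rational polynomials $P_1,\dots,P_R$, of sum 1, which are permuted when the coordinates are. If the approximation is close enough, the partial sums $S_i=P_1+\dots+P_{R\mu_i}$ satisfy

$$\|S_i(1-S_i)\|_q\le\delta/4,\qquad i=1,\dots,r. \tag{7}$$

Since $P_j$ is even and has mean $1/R$, we can write

$$P_j=\frac1R+\sum_{k=2}^dI_k(C_{j,k}),\qquad\text{with }\sum_jC_{j,k}=0.$$

Take $\varepsilon_0,\tau_0$ from Lemma 4.1 and set $\tau=\max\{\tau_0,2dq\}$. Finally, let $\varepsilon\le\varepsilon_0$ be a small positive constant, specified below. None of these data depends on the formula.

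[Construction] Apply Lemma 4.3. For $T=(T_2,\dots,T_d)\in\mathcal T_2\times\dots\times\mathcal T_d$, define polynomials in a matrix $G\in\mathbb R^{R\times D}$ by

$$P_j^T=\frac1R+\sum_{k=2}^dI_k(C_{j,k}\otimes T_k),\qquad S_i^T=P_1^T+\dots+P_{R\mu_i}^T.$$

Here $C_{j,k}\otimes T_k$ is viewed as a symmetric $k$-tensor on $\mathbb R^R\otimes\mathbb R^D$. These polynomials depend affinely on $T$.

The $P_j^T$ sum to 1, and permuting the rows of $G$ permutes them. For Gaussian $G$, they therefore have a common variance $v$ and a common covariance $-v/(R-1)$. It follows that

$$\mathbb ES_i^T=\mu_i,\qquad\operatorname{Var}S_i^T=\sigma^2\mu_i(1-\mu_i),\qquad\sigma^2:=\frac{vR^2}{R-1}. \tag{8}$$

The point of this symmetry is that the same $\sigma$ serves for all $i$, as (5) requires.

Let $\Omega\subset\mathbb R^{R\times D}$ be a rational $\tau$-design. Let $Q_0$ be an integer larger than $1/\varepsilon$ times the sum of the norms of all the basis tensors of the $\mathcal T_k$. Call $T$ a *grid point* if its coordinates in these bases are multiples of $1/Q_0$. Compute a common denominator $Q$ for the numbers $S_i^T(G)$, over all $i$, all $G\in\Omega$ and all grid points $T$. Take $J$ and $\Gamma$ from Lemma 4.4, with $N=|\Omega|$.

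The unknowns of our system are $x^i\in\mathbb R^\Omega$ and $y^i\in\mathbb R^J$, for $i=1,\dots,r$. They are constrained to the affine space

$$x^i=S_i^T|_\Omega+\delta\,\Gamma(y^i),\quad i=1,\dots,r,\qquad\text{for some }T\in\mathcal T_2\times\dots\times\mathcal T_d. \tag{9}$$

Eliminating $T$ gives a consistent rational linear system. All these steps take time polynomial in $D$ and in the size of the output of Lemma 4.3, so the algorithm is fast.

[Proof of (i)] There is a grid point $T$ with $\|T_k-\psi^{\otimes k}\|\le2\varepsilon$ for all $k$. We have

$$I_k(C\otimes\psi^{\otimes k})(G)=I_k(C)(G\psi),$$

since this holds for $C=u^{\otimes k}$ and both sides are linear in $C$. By hypercontractivity, the Gaussian $L^{2q}$ distance between $S_i^T(G)$ and $S_i(G\psi)$ is $O(\varepsilon)$, with a constant independent of $D$.

Now $G\psi$ is standard Gaussian in $\mathbb R^R$. So for $\varepsilon$ small enough, (7) and Hölder's inequality give

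$$\|S_i^T(1-S_i^T)\|_q\le\delta/2.$$

The same bound holds on $\Omega$, because $q$ is even and $\tau\ge2dq$.

Let $x^i$ be obtained by rounding each entry of $S_i^T|_\Omega$ to the nearest point of $\{0,1\}$. Since $\mathrm{dist}(t,\{0,1\})\le2|t(1-t)|$, the vector $e^i=(x^i-S_i^T|_\Omega)/\delta$ satisfies $\|e^i\|_q\le1$. Its entries lie in $Q^{-1}\mathbb Z$. By Lemma 4.4(ii), $e^i=\Gamma(y^i)$ for a 0–1 vector $y^i$, and (9) holds.

[Proof of (ii)] Take any real solution of (9), with its $T$ and the $\sigma$ of (8). Each $T_k$ is $\varepsilon$-flat. So is $C\otimes T_k$ for any symmetric $C$, because $(C\otimes T_k)_{[j]}$ is the Kronecker product of $C_{[j]}$ and $(T_k)_{[j]}$. Lemma 4.1 and (8) give

$$W_p\big(S_i^T|_\Omega,\ Z_{\mu_i,\sigma}\big)\le\theta\sigma.$$

Let $X_i$ be a uniformly chosen entry of $x^i$. Let $X_0=y^i_j$, with $i$ uniform and $j$ drawn from $J$. Then $\|y^i\|_p\le r\|X_0\|_p$ for each $i$, and Lemma 4.4(i) yields

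$$W_p(X_i,Z_{\mu_i,\sigma})\le\theta\sigma+\delta C_1\big(1+r\|X_0\|_p\big)\le\theta\big(1+\sigma+\|X_0\|_p\big).$$

This is (5). Writing $w_j$ for the probabilities on $J$, Lemma 3.2 gives

$$\frac1{|\Omega|}\sum_{i,G}f_i(x^i_G)+\frac1r\sum_{i,j}w_jf_0(y^i_j)\ \ge\ \frac14.$$

The left-hand side is a Lagrangian of the form (3), whose multipliers do not depend on the chosen solution. Hence $\beta_\Phi=+\infty$. □

The algorithm uses $\Phi$ only through finitely many rational constants, so no computability assumption on $\Phi$ is needed.

**Corollary 5.2** *Assume ETH, and let $\Phi$ be a description. Suppose that a polynomial-time algorithm returns, for every rational instance of (1), a value $\beta\in\mathbb Q\cup\{\pm\infty\}$ with*

$$\beta_\Phi\le\beta\le\mathrm{val}(1).$$

*Then $\beta_\Phi\le\beta_{\rm B}$ on every instance.*

*Proof.* Otherwise $\Phi$ is not Gaussian, by Theorem 3.3. Run the algorithm on the system of Theorem 5.1, with $b=0$. It returns $\beta\le0$ if the formula is satisfiable, and $+\infty$ if not. This decides 3-SAT in time $2^{o(\ell)}$. □

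### 5.2 Feasible programs

So far, $\Phi$ has beaten the square by detecting infeasibility. For strictly convex equations such as $|t|^p=t$, this can be avoided.

**Proposition 5.3** *Let $\Phi$ be a non-Gaussian description containing a strictly convex $\varphi$ with $\varphi(0)=\varphi(1)=0$ and $\varphi_\pm>0$. Then $\beta_\Phi>\beta_{\rm B}$ on some feasible instance of (1). Under ETH, no algorithm as in Corollary 5.2 exists, even if it is required to work on feasible instances only.*

*Proof.* To a system $Ax=a$ with a real solution $\hat x$, associate the program

$$\min x_0,\qquad Ax=(1-x_0)a,\quad(x_0,x)\in\{0,1\}^{n+1}. \tag{10}$$

The point $(1,0)$ is feasible. The value of (10) is 0 if the system has a 0–1 solution. Its B-bound is 0 if (2) is feasible for the system. By Theorems 3.3 and 5.1, it suffices to show that (10) has a positive $\Phi$-bound whenever the system has $\beta_\Phi=+\infty$ for $b=0$.

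In that case, adding $\varphi$ to suitable multipliers gives $f_i\in\Phi$ and $c>0$ such that $\sum_if_i(x_i)\ge1+c\sum_i|x_i|^p$ whenever $Ax=a$. Apply this inequality at $x+x_0\hat x$ and use Lemma 2.2. We obtain

$$\sum_if_i(x_i)\ge\tfrac12-C|x_0|^p\qquad\text{whenever }Ax=(1-x_0)a.$$

Let $-g<0$ be a subgradient of $\varphi$ at 0. The function $t+\varphi(t)/g$ is positive for $t\ne0$ and grows like $|t|^p$. For small $\varepsilon>0$, the Lagrangian $x_0+\varphi(x_0)/g+\varepsilon\sum_if_i(x_i)$ therefore has a positive infimum. □

### 5.3 The role of coercivity; cubic constraints

Let $\Phi$ consist of all polynomials of degree at most 3 that vanish at 0 and 1. It satisfies (D1) and (D2) with $p=3$, but not (D3).

A cubic polynomial is bounded below on an affine space only if its cubic part vanishes on the directions of that space. This is a linear condition on the multipliers. What remains is quadratic, so $\beta_\Phi$ is the value of an SDP of polynomial size. Clearly $\beta_\Phi\ge\beta_{\rm B}$.

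The inequality can be strict. For the constraint $x_2=x_1+\frac12$, problem (2) is feasible: take $x=(\frac14,\frac34)$ and all entries of $Y$ equal to $\frac3{16}$. On the other hand,

$$(4x_2-5)(x_2^2-x_2)-(4x_1+1)(x_1^2-x_1)=\tfrac34$$

on this line, so $\beta_\Phi=+\infty$ for $b=0$. Without (D3), one can therefore beat the square and still have a small SDP.

## 6 Conclusions

The equation $x_i^2=x_i$ is usually chosen because its Lagrangian is easy to minimize. Among coercive descriptions of power growth, there is a stronger reason to choose it. Gaussian descriptions never give a better bound, even if their Lagrangians are minimized exactly. All the others sometimes do, but under ETH no polynomial-time bound keeps up with them.

Three questions remain. We do not know whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$; the superpolynomial size of our reduction comes only from Theorem 4.2. Our proof also does not cover descriptions of linear or exponential growth. Finally, §5.3 shows that noncoercive descriptions behave differently, and it would be of interest to know whether the cubic one is the best tractable choice among polynomials.
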